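# Optimal Multi-Fidelity Best-Arm Identification at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-fidelity best-arm identification, a learner may replace accurate samples by cheaper ones whose bias is bounded. The optimal cost is known when the risk $\delta$ tends to zero, a limit in which discovering a suitable fidelity for each arm is free. We study the problem at every $\delta\le 1/10$. Our first contribution is an explicit formula for the minimax cost over the Gaussian instances whose gaps dominate a given unlabeled table. It adds a confidence term, an entropy term and a new scheduling term, which prices the search for fidelities. The formula is exact up to universal constants when the table lists a bounded number of fidelities per arm, and up to a logarithm of that number in general. Our second contribution is a single algorithm that attains the formula for all tables at once, without prior knowledge. Its additive overhead does not involve the number of arms or the risk, and is necessary up to logarithms. With one fidelity, its guarantee reduces to the recently proved gap-entropy bound.

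## 1 Introduction

A stochastic bandit consists of $K$ unknown distributions, or arms, which a learner samples one at a time. In best-arm identification (BAI) with fixed confidence, the learner must name the arm with the largest mean and may be wrong with probability at most $\delta$ [5, 8]. When samples come from a simulator or from training a model, they are often available at several levels of accuracy. The multi-fidelity model [9, 14] gives each of $M$ fidelities a known cost and a known bound on its bias, and it evaluates a strategy by its total cost.

Poiani, Degenne, Kaufmann, Metelli and Restelli [13] solved this problem in the limit $\delta\to0$. The optimal expected cost is $C^*(\mu)\log(1/\delta)$ to first order, which is also the cost of a learner that already knows where to sample each arm. An actual learner has to search for useful fidelities, and the limit hides the price of this search. Those authors leave the moderate confidence regime open. They ask whether the cost then scales as $KM$, and whether an algorithm can profit from needing only a few fidelities. Wang et al. [19] likewise point out that their lower bound omits the cost of finding the fidelities.

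We determine this price. It is the value of a scheduling problem, namely that of choosing the order in which tests are tried on an unknown arm. A good order can be learned from the other arms. The price therefore depends on how much the arms disagree about which fidelities are useful.

**Contributions and organization of the paper.** Section 2 describes the model. Section 3 gives matching lower and upper bounds at every risk level, for arbitrary costs and bias bounds (Theorem 3.2). It also shows that the optimal cost need not be comparable to an affine function of $\log(1/\delta)$. Section 4 presents an algorithm that attains these bounds, up to an additive term, without knowing the gaps (Theorem 4.1). All proofs are in the appendices.

**Additional related works.** For $M=1$, Chen and Li [3] conjectured that the complexity at a fixed risk is governed by the entropy of the gaps. Chen, Li and Qiao [4] made substantial progress, and the conjectures were proved by Aronow, Kallus and Lopatto [1] and by Yao, Zhao and Zhou [20]. We borrow several ideas from this line of work:

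- doubling a budget and sharing the risk in proportion to cost [4];
- bounding premature eliminations jointly [1, 20];
- comparing windows of sample counts under one reference law [1, 4, 20];
- running copies in parallel to bound an expected cost [2].

Simchowitz et al. [15] showed that learning an allocation can dominate the cost at moderate confidence. Karnin [11] separates exploration from verification, and Lattimore [12] uses optimistic indices with data-dependent confidence levels. Ordering noiseless tests is the min-sum set cover problem [7, 16], which has also been studied from samples and online [10, 17]. Our greedy constructions come from that literature.

## 2 Background

There are $K\ge2$ arms and $M\ge1$ fidelities, with known costs $0<\lambda_1<\dots<\lambda_M$ and known bias bounds $\xi_1>\dots>\xi_M=0$. Pulling arm $a$ at fidelity $m$ costs $\lambda_m$ and returns an independent $\mathcal N(\mu_{a,m},1)$ sample. An *instance* is a real matrix $\mu$ with $|\mu_{a,m}-\mu_{a,M}|\le\xi_m$ and a unique best arm $\star=\arg\max_a\mu_{a,M}$. We write
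$$U_{a,m}=\mu_{a,m}+\xi_m\in[\mu_{a,M},\,\mu_{a,M}+2\xi_m],\qquad D_{a,m}=\mu_{a,m}-\xi_m\in[\mu_{a,M}-2\xi_m,\,\mu_{a,M}].\tag{1}$$

A strategy, which may be randomized, is *$\delta$-correct* if on every instance it stops with a wrong answer with probability at most $\delta$. Its total cost $c_\tau$ is infinite if it never stops. Our upper bounds use only Hoeffding's inequality, so they also hold for 1-sub-Gaussian samples.

The constant $C^*(\mu)$ of [13] is the least cost $\sum_{a,m}\lambda_mN_{a,m}$ of a real allocation $N\ge0$ such that $\frac12\sum_{a,m} N_{a,m}(\mu_{a,m}-\theta_{a,m})^2\ge1$ for every instance $\theta$ with a different best arm.

**Additional notation.** Throughout, $0<\delta\le1/10$ and $\ell=\log(1/\delta)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

A *test* is a pair $e=(m_e,n_e)$ with $m_e\in[M]$ and $n_e\in\{1,4,16,\dots\}$. Its cost is $c_e=\lambda_{m_e}n_e$ and its resolution is $r_e=n_e^{-1/2}$. We often use the following fact:
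$$\text{for } g\in(0,1],\text{ some test at fidelity } m \text{ has } r_e\le g \text{ and } c_e\le 4\lambda_m/g^2.\tag{2}$$

## 3 On the cost complexity at a fixed risk

The proofs for this section are in Appendix A, except for the upper bound of Theorem 3.2, which is in Appendix B.4.

### 3.1 Certificates and their price

An *assignment* $\mathbf e$ gives one test $e_a$ to each arm. It is a *certificate* for $\mu$ if there is a threshold $x$ such that
$$U_{a,m_{e_a}}+r_{e_a}\ \le\ x\ \le\ D_{\star,m_{e_\star}}-r_{e_\star}\qquad\text{for all }a\ne\star.\tag{3}$$
Let $N_e$ be the number of suboptimal arms with test $e$. Put $c_\star=c_{e_\star}$ and $c_{\max}=\max_{a\in[K]}c_{e_a}$. With sums over the tests for which $N_e>0$, define
$$H=\sum_eN_ec_e,\qquad \mathrm{Ent}=\sum_e\frac{N_ec_e}{H}\log\frac{H}{N_ec_e},\qquad Q=\sum_{e,e'}\min\{N_ec_{e'},\,N_{e'}c_e\},$$
$$\boxed{\ \Gamma(\mathbf e,\delta)=(H+c_\star)\log(1/\delta)+H\cdot\mathrm{Ent}+Q.\ }$$

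The first term pays for checking the certificate. The second pays for dividing the risk among its tests. The third pays for not knowing which test belongs to which arm.

To interpret $Q$, suppose that the tests are tried on each arm in a common order. Placing $e'$ before $e$ wastes $N_ec_{e'}$, while the opposite order wastes $N_{e'}c_e$. Sorting by decreasing $N_e/c_e$ makes the better choice for every pair at once [16]. If the assignment uses $M'$ distinct fidelities, then
$$H\le Q\le 2\sum_eN_e\sum_{e':\,c_{e'}\le c_e}c_{e'}\le3M'H.\tag{4}$$

Certificates lose only a constant factor in the asymptotic regime.

**Proposition 3.1.** *If $\mu_{\star,M}-\mu_{a,M}\le1$ for all $a$, then some certificate for $\mu$ has $H+c_\star\le4C^*(\mu)$.*

### 3.2 Matching bounds on the cost complexity

A *profile* is a matrix $\Delta\in[0,1]^{(K-1)\times M}$ without zero rows. Its *width* $d$ is the largest number of nonzero entries in a row. Let $\mathcal M(\Delta)$ be the set of instances whose suboptimal arms can be matched one-to-one with the rows so that
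$$\mu_{\star,M}-U_{a,m}\ge\Delta_{a,m}\qquad\text{whenever }\Delta_{a,m}>0.$$
Our benchmark is
$$\mathcal C(\Delta,\delta)=\inf_{\delta\text{-correct strategies}}\ \sup_{\mu\in\mathcal M(\Delta)}\mathbb E_\mu[c_\tau].$$
The strategy may be designed for $\Delta$, but it must be correct on every instance. For $d=1$, it is told a useful fidelity and a gap for each suboptimal arm, with the names of the arms erased.

Put $\Delta_a=\max_m\Delta_{a,m}$. Given $t>0$, we say that row $a$ *admits* the test $e$ if
$$r_e\le\max\{\Delta_{a,m_e},\ \Delta_a-2\xi_{m_e}\}-t,$$
and that the best arm admits $e$ if $r_e\le t-2\xi_{m_e}$. By (1), an assignment of admitted tests is a certificate for every $\mu\in\mathcal M(\Delta)$, with $x=\mu_{\star,M}-t$. Let $\Psi(\Delta,\delta)$ be the minimum of $\Gamma(\mathbf e,\delta)$ over all $t>0$ and all assignments of admitted tests.

**Theorem 3.2.** *For all costs and bias bounds, every profile $\Delta$ of width $d$ and every $\delta\le1/10$,*
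$$\frac{\Psi(\Delta,\delta)}{\log(2d)}\ \lesssim\ \mathcal C(\Delta,\delta)\ \lesssim\ \Psi(\Delta,\delta).$$

The bounds match up to universal constants at bounded width. In particular, each of the three terms of $\Gamma$ is unavoidable. Moreover, every profile has a relaxation of width one with the same $\Psi$: keep in each row only the entry that makes its optimal test admitted.

**Comparison to previous work.** The lower bounds of [13, 14, 19] concern one labeled instance, so they contain no search cost. The bounds of [1, 20] concern $M=1$, where $Q\asymp H$ by (4) and the scheduling term is invisible.

### 3.3 The cost of finding the fidelities

Take $\lambda_m\in[1,2]$ and $\xi_m\ge1$ for $m<M$, and let $K\ge\lambda_M$. Let each row of $\Delta$ have a single nonzero entry, equal to 1, with these entries divided equally among $N$ of the low fidelities. Then
$$\mathcal C(\Delta,\delta)\asymp K\min\{N+\ell,\ \lambda_M\ell\}.\tag{5}$$
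For the upper bound, take $t=1/2$ and $n_e=4$, and use either the listed fidelities or fidelity $M$. For the lower bound, either half of the rows use fidelity $M$, so that $H\gtrsim K\lambda_M$, or half use their listed fidelity, so that $Q\gtrsim KN$.

Every instance of this class has $C^*(\mu)=O(K)$, because it has a certificate of cost $O(K)$. At constant risk and with $\lambda_M\ge M$, the cost is of order $KN$. The scaling $KM$ considered in [13] thus occurs in this family exactly when the arms use a constant fraction of all fidelities.

Now take $\lambda_M=\sqrt N$. The cost is of order $K\sqrt N$ at constant risk, $KN$ at $\ell=\sqrt N$, and $K\ell$ for $\ell\ge N$. No bound of the usual form $a+b\log(1/\delta)$ is tight in all three ranges.

The next result describes what a strategy without prior knowledge cannot achieve.

**Proposition 3.3.** *Let $M\ge4$, $\delta=1/10$ and $\lambda_M=M$. Let $\lambda_m\in[1,2]$ and $\xi_m\ge1$ for $m<M$, with $\xi_1\ge11K^2$. Every $\delta$-correct strategy has expected cost at least $(K-1)(M-2)/7$ on some instance $\mu$ with the following two properties.*

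1. *The instance has a certificate with $c_{\max}\le8$ and $\Gamma\lesssim K\min\{K,M\}$.*
2. *Another $\delta$-correct strategy has expected cost $O(K)$ on every relabeling of $\mu$.*

Take $K$ to be a small constant times $M$ in the first part. It shows that any guarantee of the form $O(\Gamma)+f(M,c_{\max}/\lambda_1)\,c_{\max}$ requires $f$ to reach order $M^2$, even with $c_{\max}/\lambda_1\le 8$.

The second part explains why we use profiles. The benchmark of [3] allows a strategy to know the whole instance up to relabeling. A low fidelity can then serve as a name tag, and no single algorithm comes within a factor $o(M)$ of that benchmark as $K\to\infty$.

## 4 The multi-fidelity pipeline algorithm

Our algorithm, MF-PIPE, moves arms through stages whose budgets double. Each stage takes a batch of arms, learns from a random sample of the batch which tests are effective, and applies those tests to the whole batch. It never knows the threshold $x$ in (3). The proofs for this section are in Appendix B.

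Fix $\alpha=10^{-5}$, and let $A_0,A_1$ be sufficiently large universal constants. Put $w_e=r_e/8$. A *reading* of arm $a$ at fidelity $m$ is a sample plus $\xi_m$, so its mean is $U_{a,m}$. Every call below uses fresh samples.

**Probing an arm.** The routine $\mathrm{Probe}(a,E,L)$ selects a test from a nonempty set $E$ and pays for high confidence only on that test. Write $c(E)=\sum_{e\in E}c_e$. A *block* for $e$ consists of $\lceil128\log(2/\alpha)\rceil n_e$ readings at fidelity $m_e$, and has *length* $c_e$.

1. Draw one block for each $e\in E$. The *key* of $e$ is the average of its readings so far, plus $5w_e$.
2. Repeatedly draw an extra block for a test with the smallest key, until the extra blocks have total length at least $c(E)$.
3. Lay the extra blocks end to end. Select the test $\hat e$ whose block contains a uniform random point of $[0,c(E))$.
4. Return $J$, the average of $\lceil128L\rceil n_{\hat e}$ new readings at fidelity $m_{\hat e}$, plus $2w_{\hat e}$.

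**Learning the tests.** The routine $\mathrm{Plan}(\mathcal B,T,h)$, with $h\le T$, chooses tests for a batch $\mathcal B$. The *candidates* are the tests of cost at most $h$. If there are none, it returns the empty set.

1. Draw $s=\lceil A_0M\rceil$ arms uniformly from $\mathcal B$, with replacement. For each draw, form a vector $v$ indexed by the fidelities that have a candidate. Here $v_m$ is the average of $\lceil128\log(2M/\alpha)\rceil n$ readings, where $(m,n)$ is the finest candidate at $m$.
2. Say that $e$ *covers* $v$ at level $y$ if $v_{m_e}+7w_e\le y$. At each level of the form $v_{m_e}+7w_e$, greedily add the candidate that covers the most new vectors per unit of cost. The level *succeeds* if this leaves at most $4\alpha s$ vectors uncovered within cost $T(1+\log(1/\alpha))$.
3. Return the set built at the lowest successful level. The highest level always succeeds.

**Sampling rule.** An *attempt* takes a set $\mathcal S$ of arms, a budget $V=2^I\lambda_1$ and two risks $\eta,\eta'\le\alpha$. Put $P=A_1M^2\log^3(2M)$ and $W=50V$. For stages $i=0,\dots,I$, let
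$$T_i=2^i\lambda_1,\qquad\Lambda_i=M^2\log(2M)\min\{T_i,V/P\},\qquad B_i=\lceil\Lambda_i/T_i\rceil,\qquad\kappa_i=B_iT_i.$$
Each arm carries an *index*. The *priority* of stage $i$ is the $B_i$-th largest index among the arms waiting there, or $-\infty$ if fewer are waiting. The *leader* is a stage of highest priority.

> **Attempt$(\mathcal S,V,\eta,\eta')$**
>
> 1. Place every arm of $\mathcal S$ at stage 0, with index $+\infty$.
> 2. Run a virtual clock for a duration $10V$. Stage $i$ earns credit at rate $\sqrt{\kappa_i/V}+\mathbf 1\{i\text{ is the leader}\}$. Whenever it holds credit $\kappa_i$, it spends that credit on an instantaneous *step*:
>    - Let $Z$ be the credit spent by this stage so far, including this step. Put $L=\log(W/(\eta Z))$.
>    - Let $\mathcal B$ be its $B_i$ arms of largest index, or all its arms if there are fewer. If $\mathcal B$ is empty, end the step.
>    - Compute $E=\mathrm{Plan}(\mathcal B,T_i,\min\{T_i/L,V/P\})$. If $E\neq\emptyset$, replace the index of each $a\in\mathcal B$ by its minimum with $\mathrm{Probe}(a,E,L)$.
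>    - Move $\mathcal B$ to stage $i+1$, or out of the pipeline if $i=I$.
> 3. Let $b$ be an arm of $\mathcal S$ with the largest index, and put $L'=\log(1/\eta')$. Let $E$ contain, for each fidelity, its finest test of cost at most $V/(M+L')$, if there is one. Run $\mathrm{Probe}(b,E,L')$ on the negated samples of $b$, and let $y$ be minus the result. If $E=\emptyset$, put $y=-\infty$.
> 4. The attempt *closes*, with *nominee* $b$, if $y$ exceeds the index of every other arm of $\mathcal S$.

The extra credit sends effort to the arms that still look best. The term $\sqrt{\kappa_i/V}$ is a forced exploration that prevents incomplete batches from being stranded.

**Stopping and decision rule.** A *run* at risk $\delta$ starts with $\mathcal S=[K]$ and a counter $j=1$. In round $k=1,2,\dots$, it sets $V=2^k\lambda_1$, $\eta=\alpha\delta/j^2$ and $\eta'=\alpha\delta/k^2$, and proceeds as follows.

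1. Make a *pilot* attempt. If it does not close, go to the next round.
2. Make a *confirming* attempt with the same inputs. If it closes, stop and return its nominee.
3. Otherwise, retest each $a\in\mathcal S$ other than the pilot's nominee. Let $e$ be the test that produced its pilot index. Let $J'_a$ be the average of $\lceil512\log(1/\eta)\rceil n_e$ new readings at fidelity $m_e$, plus $w_e/2$. Remove $a$ from $\mathcal S$ if $J'_a$ is below the pilot's $y$. Then increase $j$ by one.

The risk $\eta$ shrinks only when a pilot closes, and most arms are removed when that happens. This keeps the union bound over rounds from multiplying $H$.

MF-PIPE interleaves independent runs $l=1,2,\dots$. Run $l$ has risk $\delta2^{-l}$ and receives a share $2^{-l}$ of the spending, taking each sample once its share covers the cost. The first answer is returned.

### 4.1 Theoretical guarantees

**Theorem 4.1.** *MF-PIPE is $\delta$-correct. For every instance $\mu$ and every certificate $\mathbf e$ for $\mu$,*
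$$\mathbb E_\mu[c_\tau]\ \lesssim\ \Gamma(\mathbf e,\delta)+c_{\max}\Big(M^2\log^3(2M)+\log\log\frac{4c_{\max}}{\lambda_1}\Big).\tag{6}$$

Combining this with Theorem 3.2 gives optimality for all profiles simultaneously.

**Corollary 4.2.** *For every profile $\Delta$ of width $d$ and every $\mu\in\mathcal M(\Delta)$, the expected cost of MF-PIPE is at most $O(\log(2d))\,\mathcal C(\Delta,\delta)$ plus a constant times the additive term of (6), evaluated at an assignment that attains $\Psi(\Delta,\delta)$.*

The additive term involves the cost of a single test. Its factor $M^2$ is necessary by Proposition 3.3. Its iterated logarithm is necessary already for two arms and one fidelity [6].

**Comparison with existing algorithms.** For $M=1$ and gaps at most 1, assign tests according to the dyadic scale of each gap. Then (6) is the uniform gap-entropy bound of [1, 20], including its two-arm term.

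For $M>1$, the guarantees of [14] need a relation between costs and biases, and the algorithms of [19] need bounds on the two largest means. MF-PIPE needs neither. By (4), fidelities that the certificate does not use enter only the additive term.

The guarantee for MF-GRAD [13] is asymptotic and has the exact constant, whereas Proposition 3.1 gives MF-PIPE that constant up to a universal factor. The two guarantees can be combined. Run both algorithms at risk $\delta/2$ and give MF-PIPE a share $\beta$ of the spending. The asymptotic constant is then at most $C^*(\mu)/(1-\beta)$, and (6) holds with an extra factor $1/\beta$.

**Computational complexity remark.** An attempt makes at most $50V/\lambda_1$ steps, which use only sorting and greedy covering. Its running time is polynomial in $K$, $M$ and $V/\lambda_1$.

## 5 Conclusions

At a fixed risk, multi-fidelity identification pays for checking a certificate, for dividing the risk among its tests, and for matching tests to arms. We proved that these three costs determine the minimax complexity of every profile of bounded width. One algorithm attains them by learning from the other arms which fidelities to try.

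Several questions remain. For wide profiles, our bounds differ by a factor $\log(2d)$, and the additive term may have three superfluous logarithms. The universal constants are large, and we make no claim about practical performance. It would also be interesting to obtain the same description for general exponential families.

## A Cost complexity lower bound: proofs and derivations

Write $N_{a,m}(n)$ for the number of pulls of arm $a$ at fidelity $m$ among the first $n$ pulls.

**Lemma A.1.** *Let $\mathbb P,\mathbb P'$ be the laws of a strategy's history under mean matrices $\mu,\mu'$. Define the information $I_n=\sum_{a,m}N_{a,m}(n)(\mu_{a,m}-\mu'_{a,m})^2$. Let $F$ be an event determined at a stopping time $\sigma$, on which $\sigma<\infty$ and $I_\sigma\le I$. Then $\mathbb P(F)^2\le\exp(I)\,\mathbb P'(F)$.*

*Proof.* Let $\mathcal L_n$ be the likelihood ratio of $\mathbb P$ to $\mathbb P'$. Under $\mathbb P'$, the process $\mathcal L_n^2\exp(-I_n)$ is a nonnegative martingale with mean one. Hence $\mathbb E'[\mathcal L_\sigma^2\mathbf 1_F]\le\exp(I)$. Apply the Cauchy–Schwarz inequality to $\mathbb P(F)=\mathbb E'[\mathcal L_\sigma\mathbf 1_F]$. ∎

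### A.1 Proof of the lower bound in Theorem 3.2

We try to build a cheap assignment greedily. Its failure produces groups of rows on which no test is efficient, and we turn those groups into hard instances.

Put $\varepsilon=10^{-6}$ and $V=\Psi(\Delta,\delta)/15$. Replace the given strategy by the plurality vote of 96 independent executions. This multiplies its expected cost by at most 96 and reduces its risk to at most $(4\delta)^{48}\le\delta^{16}\le\varepsilon^2\delta^4$. We may assume that the new strategy has expected cost at most $V/20$ throughout $\mathcal M(\Delta)$, since otherwise we are done.

**Step 1: the best arm.** The function $\rho(t)=\max_m(t-2\xi_m)_+^2/\lambda_m$ is continuous and increases from 0 to $\infty$. Choose $t>0$ with $\rho(t)=\ell/V$, and give arm $K$ the means $t-\xi_m$. Let $\mathcal A$ be the event that the strategy returns $K$ after spending at most $V$ on that arm. By Markov's inequality,
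$$\mathbb P(\mathcal A)\ge0.9\quad\text{on every instance of }\mathcal M(\Delta)\text{ with this best arm.}\tag{7}$$

On the other hand,
$$\mathbb P(\mathcal A)\le\varepsilon\delta\quad\text{if one arm has means }-\xi_m\text{ and the other arms }a<K\text{ have }\mu_{a,M}<0.\tag{8}$$
To see this, choose $t'>t$ with $\rho(t')\le2\rho(t)$, and lower each $\mu_{K,m}$ by $(t'-2\xi_m)_+$. The bias constraints still hold, and $K$ becomes a wrong answer. On $\mathcal A$, the information is at most $\rho(t')V\le2\ell$. Lemma A.1 gives $\mathbb P(\mathcal A)^2\le\delta^{-2}\varepsilon^2\delta^4$.

Call an arm *blank* if its means are $-1-\xi_m$. A blank arm can be matched to any row. If $t\ge\min_a\Delta_a$, then arm $K$, one arm with means $-\xi_m$ and $K-2$ blank arms form an instance of $\mathcal M(\Delta)$. This contradicts (7) and (8). Hence $t<\min_a\Delta_a\le1$. By (2), the best arm admits a test with $c_\star\ell\le4\ell/\rho(t)=4V$.

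**Step 2: a greedy assignment.** Let $R_0$ be the set of all rows. At stage $i\ge0$, as long as $R_i\neq\emptyset$, define
$$T_i=\frac{2^iV}{10K},\qquad X_i=T_i|R_i|,\qquad L_i=\ell+\log\max\{1,V/X_i\},\qquad h_i=T_i/L_i.$$
This stage considers only tests of cost at most $h_i$. To *choose* a test means to assign it to all remaining rows that admit it, and to remove those rows.

First choose a test minimizing $r_e+2\xi_{m_e}$, if any test is available. Then, while some test $e$ is admitted by at least $|R_i|c_e/T_i$ remaining rows, choose it. Let $R_{i+1}$ be the set of rows left.

The tests chosen at stage $i$ cost at most $h_i+T_i\le2T_i$ in total. The process ends, because otherwise $h_i\to\infty$ and the first choice eventually removes every row. By (2), the two rules imply that for every $m$,
$$\Delta_a-t-2\xi_m\le2\sqrt{\lambda_m/h_i}\qquad\text{for }a\in R_{i+1},\tag{9}$$
$$\big|\{a\in R_{i+1}:\Delta_{a,m}-t\ge g\}\big|\le\frac{4\lambda_m|R_i|}{g^2T_i}\qquad\text{for }g>2\sqrt{\lambda_m/h_i}.\tag{10}$$

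We claim that $X:=\sum_iX_i>V$. Suppose not. The tests chosen up to stage $i$ cost at most $4T_i$. Charging each pair of tests to the later one therefore gives $Q\le8X$.

For a test $e$ assigned at stage $i$, put $p_e=X_ic_e/(2VT_i)$. Then $\sum_ep_e\le1$, and
$$c_e\log\frac1{\delta p_e}=c_eL_i+c_e\log\frac{2T_i}{c_e}\le2T_i.$$
Gibbs' inequality gives $H(\ell+\mathrm{Ent})\le\sum_eN_ec_e\log(1/(\delta p_e))\le2X$. Thus $\Psi\le4V+2V+8V<15V$, a contradiction.

**Step 3: disjoint groups.** Call stage $i$ *good* if $|R_{i+1}|\ge|R_i|/4$. We always have $X_{i+1}\le2X_i$, and $X_{i+1}\le X_i/2$ if $i$ is not good. Hence $X\le V/10+X/2+2\sum_{\rm good}X_i$, so $\sum_{\rm good}X_i\ge V/5$.

For each $k$, keep the last good stage with $2^k\le|R_i|<2^{k+1}$. It carries at least a quarter of the sum of $X_i$ over those stages. Next, keep only the heaviest residue class of $k$ modulo 4. The resulting set $\mathcal I$ satisfies
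$$\sum_{i\in\mathcal I}X_i\ge V/80.\tag{11}$$
If $i'$ follows $i$ in $\mathcal I$, then $|R_{i'}|\le|R_i|/8$. Put $G_i=R_{i+1}\setminus R_{i'}$, or $G_i=R_{i+1}$ if $i$ is last. These groups are disjoint, and $|G_i|\ge|R_i|/8$.

**Step 4: hiding the rows of a group.** For $i\in\mathcal I$ and $a\in G_i$, define
$$\gamma_i=\max_{a'\in G_i}\Delta_{a'}-t,\qquad f_{i,m}=\min\big\{\gamma_i,\,2\sqrt{\lambda_m/h_i}\big\},\qquad u_{a,m}=\max\{f_{i,m},\,\Delta_{a,m}-t\}.$$
An arm of *type* $a$ has means $-\xi_m-u_{a,m}$. By (9), $\gamma_i-2\xi_m\le u_{a,m}\le\gamma_i$. This arm therefore satisfies the bias constraints and has mean $-\gamma_i<0$ at fidelity $M$. Its gap at fidelity $m$ is $t+u_{a,m}\ge\Delta_{a,m}$, so it can be matched to row $a$.

Call $m$ *strong* for $a$ if $u_{a,m}>f_{i,m}$. In that case, $u_{a,m}=\Delta_{a,m}-t>2\sqrt{\lambda_m/h_i}$. Each row has at most $d$ strong fidelities. For every $z>0$,
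$$\big|\{a\in G_i: m\text{ is strong for }a,\ u_{a,m}^2\ge z\}\big|\le\frac{4\lambda_m|R_i|}{zT_i}.\tag{12}$$
This follows from (10), with $g$ equal to the smallest $u_{a,m}$ in the set.

**Step 5: strong fidelities are rarely found.** Fix a label $b<K$. Fix the other arms below $K$, each of which is blank or has a type. Let $\mathbb P_a$, $\mathbb P^i$ and $\mathbb P_0$ be the laws when arm $b$ has, respectively, type $a$, means $-\xi_m-f_{i,m}$, and means $-\xi_m$. Let $S$ be the total cost spent on $b$, and put $s_i=\varepsilon T_i/\log(2d)$.

For $a\in G_i$, let $F_a$ be the event that $\sum_{m\text{ strong for }a}N_{b,m}u_{a,m}^2$ reaches 1 while at most $s_i$ has been spent on $b$. Define
$$\phi(z)=\int_{1/(2d)}^1\mathbf 1\{z\ge v\}\,dv.$$
If at most $d$ nonnegative numbers sum to at least 1, their values of $\phi$ sum to at least $1/2$. Evaluate the counts $N_{b,m}$ after the last pull of $b$ that keeps its cost at most $s_i$. By (12), on every sample path,
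$$\sum_{a\in G_i}\mathbf 1_{F_a}\le2\sum_m\int_{1/(2d)}^1\frac{4\lambda_mN_{b,m}|R_i|}{vT_i}\,dv\le8\varepsilon|R_i|\le64\varepsilon|G_i|.$$
When $F_a$ first occurs, the information between $\mathbb P_a$ and $\mathbb P^i$ is at most 2, because $u_{a,m}\le1$. Lemma A.1 and the Cauchy–Schwarz inequality give
$$\sum_{a\in G_i}\mathbb P_a(F_a)\le3\sum_{a\in G_i}\sqrt{\mathbb P^i(F_a)}\le24\sqrt\varepsilon\,|G_i|=0.024\,|G_i|.\tag{13}$$

**Step 6: few groups can be dismissed early.** Call $i\in\mathcal I$ *fast* if, for some $a\in G_i$, the event $\mathcal A\cap\{S\le s_i\}\cap F_a^c$ has $\mathbb P_a$-probability at least $1/4$. On this event, the information between $\mathbb P_a$ and $\mathbb P_0$ is at most $1+4S/h_i$.

By Lemma A.1 and (8), the part of the event where $S\le h_i$ has probability at most $\sqrt{\exp(5)\varepsilon\delta}<1/8$. Apply Lemma A.1 to the remaining part. Since $s_i\le T_i$ and $4s_i/h_i\le L_i/2$, we obtain
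$$\mathbb P_0(\mathcal A,\ h_i<S\le T_i)\ge\tfrac1{200}\exp(-L_i/2).$$
Inside this window, $1/L_i<S/T_i$. Hence $\sum_i\mathbf 1\{h_i<S\le T_i\}/L_i\le2$ for every value of $S$. Using $L_i\le\exp(L_i/2)$,
$$\sum_{i\text{ fast}}\exp(-L_i)\le\sum_{i\text{ fast}}\frac{\exp(-L_i/2)}{L_i}\le400\,\mathbb P_0(\mathcal A)\le400\varepsilon\delta.$$
Since $\exp(-L_i)=\delta\min\{1,X_i/V\}$, it follows that
$$\sum_{i\text{ fast}}X_i\le V/2500.\tag{14}$$

Let $\mathcal U$ be a set of rows such that giving $b$ the type of any row in $\mathcal U\cap\bigcup_iG_i$ produces an instance of $\mathcal M(\Delta)$. Suppose that $i$ is not fast and that $\mathcal U$ contains at least half of $G_i$. By (7), each $a\in\mathcal U\cap G_i$ satisfies $\mathbb P_a(S>s_i)\ge0.65-\mathbb P_a(F_a)$. With (13), this gives
$$\sum_{a\in\mathcal U\cap G_i}\mathbb E_a[S]\ge\frac{s_i|G_i|}4\ge\frac{\varepsilon X_i}{32\log(2d)}.\tag{15}$$

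**Step 7: summing over the arms.** Match the labels $1,\dots,K-1$ to the rows uniformly at random. Independently, mark each label with probability $1/2$. A marked label whose row belongs to a group receives that row's type. All other labels below $K$ are blank. This random instance always belongs to $\mathcal M(\Delta)$.

Fix $b$. Condition on which other labels are marked and on the rows of those marked labels. This determines the means of all arms except $b$. Let $\mathcal U$ be the set of rows not revealed by the conditioning. For each $a\in\mathcal U$, the label $b$ is marked and matched to $a$ with conditional probability $1/(2|\mathcal U|)\ge1/(2(K-1))$.

The set $\mathcal U$ contains the rows of all unmarked labels, which form a uniformly random subset of the rows. Compare this subset with its complement and use (11). With probability at least $1/2$, the groups that are at least half contained in $\mathcal U$ have $\sum X_i\ge V/160$. By (14) and (15), the expected cost spent on $b$ is at least
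$$\frac1{4(K-1)}\cdot\frac{\varepsilon}{32\log(2d)}\Big(\frac V{160}-\frac V{2500}\Big).$$
Summing over $b<K$ proves the lower bound. ∎

### A.2 Proof of Proposition 3.1

Take an allocation $N$ that attains $C^*(\mu)$. For $a\ne\star$, put
$$I_a(x)=\tfrac12\sum_mN_{a,m}(x-U_{a,m})_+^2,\qquad I_\star(x)=\tfrac12\sum_mN_{\star,m}(D_{\star,m}-x)_+^2.$$
Given $x\in[\mu_{a,M},\mu_{\star,M}]$, move both $\mu_{a,M}$ and $\mu_{\star,M}$ to $x$. Move the other means of these two arms as little as the bias constraints allow. The result is a limit of instances with a best arm other than $\star$, so $I_a(x)+I_\star(x)\ge1$.

It follows that $I_\star$ is at least 1 at the second largest mean, and it vanishes at $\mu_{\star,M}$. Choose $x$ between these two points with $I_\star(x)=1/2$. Then $I_a(x)\ge1/2$ for every arm.

Let $C_a=\sum_m\lambda_mN_{a,m}$. The last inequality implies that some fidelity has $\lambda_m/g^2\le C_a$, where $g\in(0,1]$ equals $x-U_{a,m}$, or $D_{\star,m}-x$ if $a=\star$. By (2), these fidelities give a certificate of cost at most $4\sum_aC_a$. ∎

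### A.3 Proof of Proposition 3.3

Give each arm the tag $\mu_{a,1}=10Ka$, and put $\mu_{K,m}=\xi_m$ for $m\ge2$. For each $a<K$, draw $m_a$ independently and uniformly from $\{2,\dots,M-1\}$. Set $\mu_{a,M}=-1$ and $U_{a,m_a}=-1$, and set $U_{a,m}=1$ for the other $m\in\{2,\dots,M-1\}$. The bias constraints hold, and $K$ is the best arm.

**The cost.** We may assume that the strategy stops almost surely on these instances. Fix $a<K$ and all other arms. Let $\mathbb P_m$ be the law when $m_a=m$. Let $\mathbb P_0$ be the law when $U_{a,m}=1$ for all $m\ge2$, in which case $a$ is best.

Let $F$ be the event that the strategy returns $K$ after spending at most $(M-2)/2$ on $a$. Within this allowance, $\mathbb P_m$ and $\mathbb P_0$ agree until $a$ is pulled at fidelity $m$. Therefore
$$\mathbb P_m(F)\le\delta+\mathbb P_0(a\text{ is pulled at fidelity }m\text{ within the allowance}).$$
The average of the right side over $m$ is at most $0.1+0.5$. The strategy returns $K$ with probability at least $0.9$, so it exceeds the allowance with average probability at least $0.3$. Summing over $a$ gives an average cost of at least $0.15(K-1)(M-2)$. It remains to check both properties for every instance in the family.

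**Property 1.** Take $x=-1/2$, the tests $(m_a,4)$, and $e_\star=(2,4)$. At most $\min\{K,M\}$ tests are used, so (4) gives the claim.

**Property 2.** Make trials $l=1,2,\dots$ with $\eta=\delta2^{-l}$. In each trial, pull every arm once at fidelity 1 and identify it with the nearest tag. Abandon the trial if this identification is not a bijection.

For the presumed arm $a<K$, draw samples $X$ at fidelity $m_a$ and put $Y=-X-\xi_{m_a}-1/2$. For the presumed arm $K$, sample at fidelity 2 and put $Y=X-\xi_2+1/2$. Continue on each arm until $\prod\exp(Y/2-1/8)\ge1/\eta$, and then return the presumed arm $K$. Abandon the trial if its cost exceeds a large constant times $K\log(1/\eta)$.

If the presumed answer is wrong, then either its mean at fidelity $M$ is at most $-1/2$, or that of the best arm is at least $-1/2$. One of the products is then a nonnegative supermartingale, so the trial errs with probability at most $\eta$ by Ville's inequality.

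On a relabeling of $\mu$, the identification is right with probability at least $0.99$, and each log-product then has drift $1/8$. By Wald's identity and Markov's inequality, the trial returns with probability at least $0.9$. The expected total cost is $O(K)$. ∎

## B Algorithm analysis

### B.1 The two subroutines

Call a probe *misleading* if $J<U_{a,m_{\hat e}}+w_{\hat e}$. A probe that is not misleading has $J>\mu_{a,M}$.

**Lemma B.1.** *Let $L\ge\log(1/\alpha)$. Then $\mathrm{Probe}(a,E,L)$ costs $O(c(E)+L\max_{e\in E}c_e)$ and is misleading with probability at most $\exp(-L)$. If some $e\in E$ satisfies $U_{a,m_e}+6w_e\le x$, then $J<x$ with probability at least $1-3\alpha$.*

*Proof.* All blocks together have length at most $3c(E)$, which gives the cost. The final average deviates by more than $w_{\hat e}$ in a given direction with probability at most $\exp(-L)$. This proves the second claim.

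For the last claim, generate an infinite sequence of blocks for each test $e'$. The average of its first $k$ blocks deviates by more than $w_{e'}$ in a given direction with probability at most $(\alpha/2)^k$. These bounds sum to at most $\alpha$. Hence, with probability at least $1-\alpha$, the key of $e$ never exceeds $x$. In that case, every extra block goes to a test whose key is at most $x$.

Call $e'$ *bad* if $U_{a,m_{e'}}+4w_{e'}>x$. A bad test has key at most $x$ only when its average is more than $w_{e'}$ below its mean. The expected number of values of $k$ at which this happens is at most $\alpha$. The extra blocks drawn for bad tests with key at most $x$ thus have expected total length at most $\alpha c(E)$.

It follows that $\hat e$ is bad with probability at most $2\alpha$. If it is not bad, then $J\le U_{a,m_{\hat e}}+3w_{\hat e}<x$, except with probability $\exp(-L)\le\alpha$. ∎

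On negated samples, the lemma applies with $-D_{a,m}$ in place of $U_{a,m}$.

**Lemma B.2.** *The routine $\mathrm{Plan}(\mathcal B,T,h)$ costs $O(M^2\log(2M)h)$ and returns a set $E$ with $c(E)=O(T)$. Suppose that a set $E^\circ$ of candidates has $c(E^\circ)\le T$, and that all but an $\alpha$ fraction of the arms $a\in\mathcal B$ satisfy $U_{a,m_e}+r_e\le x$ for some $e\in E^\circ$. If all arms of $\mathcal B$ are probed with $E$ and $L\ge\log(1/\alpha)$, then the expected fraction with $J\ge x$ is at most $10\alpha$.*

*Proof.* The cost bounds are immediate. The sampled vectors are i.i.d. With probability at least $1-\alpha$, a given vector $v$, drawn from arm $a$, is *accurate*, meaning that $|v_{m_e}-U_{a,m_e}|\le w_e$ for all candidates $e$.

The vectors left uncovered by a given set of tests at a given level form an orthant. Orthants have VC dimension at most $M$. For large $A_0$, the Vapnik–Chervonenkis inequality [18] shows that, with probability at least $1-\alpha$, the empirical measure of every orthant is within $\alpha$ of its probability. Assume that this holds.

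At level $x$, the set $E^\circ$ leaves a random vector uncovered with probability at most $2\alpha$. It therefore leaves at most $3\alpha s$ sampled vectors uncovered. The same is true at the highest level $y_0\le x$ examined by the routine.

Consider the greedy construction at level $y_0$, and let $z$ be the current number of uncovered vectors minus $3\alpha s$. Some test of $E^\circ$ covers at least $z/T$ new vectors per unit of cost. A greedy choice of cost $c$ therefore multiplies $z$ by at most $\exp(-c/T)$. As long as $z>\alpha s$, the cost so far is below $T\log(1/\alpha)$. Hence $y_0$ succeeds.

The returned set $E$ thus comes from a level at most $x$. At that level, it leaves a random vector uncovered with probability at most $5\alpha$. An accurate covered vector comes from an arm with $U_{a,m_e}+6w_e\le x$ for some $e\in E$. All but a $6\alpha$ fraction of $\mathcal B$ therefore has this property. By Lemma B.1, the expected fraction of failures is at most $\alpha+6\alpha+3\alpha$. ∎

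### B.2 Analysis of one attempt

Every $\Lambda_i$ is at most $V/(A_1\log^2(2M))$. The stages with $T_i\le V/P$ contribute a geometric sum to $\sum_i\sqrt{\Lambda_i}$, and there are at most $1+\log_2P$ other stages. For large $A_1$, we thus have $P\ge M$ and
$$\sum_i\sqrt{\Lambda_i}\le\frac{(5+\log_2P)\sqrt V}{\sqrt{A_1}\log(2M)}\le\sqrt{\alpha V},\qquad\sum_i\sqrt{\kappa_i}\le\sum_i\big(\sqrt{\Lambda_i}+\sqrt{T_i}\big)\le4\sqrt V.\tag{16}$$
In particular, the total credit is at most $10V(1+4)=W$.

**Lemma B.3.** *An attempt costs $O(V)$ on every sample path. For each arm, the numbers $\exp(-L)$ of its probes in the pipeline sum to at most $\eta$. Moreover, $y\le\mu_{b,M}$ with probability at least $1-\eta'$.*

*Proof.* Since $Z\le W$, every step has $L\ge\log(1/\eta)$. By Lemmas B.1 and B.2, a step costs $O(\Lambda_i+B_iT_i)=O(\kappa_i)$, and the last probe costs $O(V)$.

An arm is probed at most once per stage, with $\exp(-L)=\eta Z/W$. Here $Z$ is at most the final spending of that stage, and these final amounts sum to at most $W$. The last claim is Lemma B.1 on negated samples. ∎

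Fix a certificate for $\mu$, with threshold $x$. For a set $\mathcal S$ of arms, write $H(\mathcal S)=\sum_{a\in\mathcal S\setminus\{\star\}}c_{e_a}$.

**Lemma B.4.** *There is a universal constant $A$ such that an attempt closes with probability at least $0.99$ whenever $\star\in\mathcal S$ and*
$$V\ge A\Big(H\cdot\mathrm{Ent}+Q+H(\mathcal S)\log\tfrac1\eta+c_{\max}\big(P+\log\tfrac1{\eta'}\big)\Big).\tag{17}$$

*Proof.* **A reference schedule.** Order the tests of the suboptimal arms by decreasing $N_e/c_e$. Let $q_e$ be the total cost of the tests up to and including $e$. If $e'$ precedes $e$, then $N_ec_{e'}\le N_{e'}c_e$. Hence $\sum_eN_eq_e\le Q$. Define
$$\vartheta_e=\max\Big\{q_e,\ 2c_e\log\frac W{\eta N_ec_e}\Big\}.$$
Since $H\le Q\le V/A$, for large $A$ we have $\lambda_1K\le2H\le\alpha V$ and
$$\sum_{a\in\mathcal S\setminus\{\star\}}\vartheta_{e_a}\le Q+2H(\mathcal S)\log\tfrac1\eta+2H\cdot\mathrm{Ent}+2H\log\tfrac WH\le\alpha^2V.\tag{18}$$

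**Few arms survive a stage.** Call an arm *live* if its index is at least $x$. Let
$$Y=\sum_iT_i\cdot\big|\{a\ne\star:\ a\text{ leaves stage }i\text{ live}\}\big|.$$
A step at stage $i$ contributes at most $T_i|\mathcal B|\le\kappa_i$ to $Y$. Place each step in the first of the following classes that applies. Its class is determined before it takes any sample.

*(a) The batch contains $\star$.* There is at most one such step per stage. It contributes nothing if $B_i=1$, and otherwise $\kappa_i\le2\Lambda_i$. By (16), these steps contribute at most $2\alpha V$.

*(b) Some test satisfies $\vartheta_e\le T_i<c_eL$.* The definitions of $L$ and $\vartheta_e$ give
$$Z<\frac W\eta\exp(-T_i/c_e)\le N_ec_e\exp\big(-T_i/(2c_e)\big).$$
The credit spent on such steps at stage $i$ is therefore at most $\sum_{e:\,c_e\le T_i}N_ec_e\exp(-T_i/(2c_e))$. Over all stages, they contribute at most $H\sum_{k\ge0}\exp(-2^{k-1})\le2H\le\alpha V$.

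*(c) More than an $\alpha$ fraction of the batch has $\vartheta_{e_a}>T_i$.* Charge $T_i/\alpha$ to each such arm. An arm is charged at most $2\vartheta_{e_a}/\alpha$ over all stages. By (18), these steps contribute at most $2\alpha V$.

*(d) All other steps.* The set $E^\circ=\{e:\vartheta_e\le T_i\}$ lies in an initial segment of the order whose cost is at most $T_i$. Its tests are candidates, because (b) does not apply and $c_{\max}\le V/P$. By Lemma B.2, the conditional expected contribution of the step is at most $10\alpha\kappa_i$. These steps contribute at most $10\alpha W=500\alpha V$ in expectation.

Thus $\mathbb E[Y]\le505\alpha V$, and $Y<V$ with probability at least $0.994$. Assume from now on that $Y<V$.

**The pipeline drains.** Call an instant *busy* if the leader $i$ holds at least $B_i$ live arms. Cut time at the steps of stage $i$. In each resulting interval, the stage is the leader for a duration at most $\kappa_i$.

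If such an interval contains a busy instant with leader $i$, then $B_i$ live arms are waiting at its end. The step that ends the interval, if there is one, removes $B_i$ live arms. The busy time with leader $i$ is therefore at most $T_i$ times the number of arms that enter stage $i$ live. The total busy time is at most
$$\lambda_1K+\sum_{i\ge1}T_i+2Y<5V,$$
where the middle term accounts for $\star$.

Now consider an instant that is not busy, at which some live arm is still waiting. The leader's priority is below $x$, so every stage $i$ holds fewer than $B_i$ live arms. Charge this instant to the lowest stage $i$ that holds a live arm.

Indices never increase, so no other live arm can ever reach that stage. Its next step takes all its live arms. By forced exploration, this step occurs within time $\kappa_i/\sqrt{\kappa_i/V}=\sqrt{\kappa_iV}$. By (16), the total time charged in this way is at most $4V$.

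The clock runs for $10V$, so no live arm is waiting at the end. No suboptimal arm has left the last stage live, because that would contribute $T_I=V$ to $Y$. Hence every suboptimal arm has index below $x$.

**The attempt closes.** By Lemma B.3, with probability at least $1-\alpha$, no probe of $\star$ in the pipeline is misleading. Its index then exceeds $\mu_{\star,M}\ge x$, so $b=\star$.

By (17), the last probe includes a test at the fidelity of $e_\star$ that is at least as fine as $e_\star$. By (3) and Lemma B.1, $y>x$ with probability at least $1-3\alpha$. The failure probabilities sum to at most $0.006+4\alpha<0.01$. ∎

### B.3 Proof of Theorem 4.1

We first analyze one run at risk $\delta$.

**Correctness.** Consider the following three events.

- In some attempt, $y>\mu_{b,M}$.
- In some confirming attempt, a probe of $\star$ in the pipeline is misleading.
- In some retest, $J'_\star<\mu_{\star,M}$.

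Each round contains at most two attempts. Each value of $j$ is used for at most one confirming attempt and one retest of $\star$. The average in a retest deviates by more than $w_e/2$ in a given direction with probability at most $\eta$. By Lemma B.3, the three events have total probability at most $4\alpha\delta\sum_kk^{-2}\le7\alpha\delta$.

Outside these events, every $y$ is at most $\mu_{\star,M}$. Hence $\star$ is never removed, and no confirming attempt closes with another nominee.

**The effect of the counter.** Call a suboptimal arm *unlucky* in round $k$ if one of its probes in the pilot's pipeline is misleading, or if its retest gives $J'_a>U_{a,m_e}+w_e$. Let $\mathcal Z_k$ be the set of unlucky arms. A retested suboptimal arm outside $\mathcal Z_k$ is removed, because
$$J'_a\le U_{a,m_e}+w_e\le\text{its pilot index}<y.$$

List these probes and retests in chronological order. For the $n$-th, let $a_n$ be its arm and $F_n$ the indicator of its unlucky outcome. Let $\pi_n$ be the corresponding bound on the conditional probability, which is $\exp(-L)$ or $\eta$. For $\theta>0$, the partial products of
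$$\exp\Big(\theta c_{e_{a_n}}F_n-\pi_n\big(\exp(\theta c_{e_{a_n}})-1\big)\Big)$$
form a supermartingale. For each arm, the $\pi_n$ sum to at most $2\eta$.

Take $\theta=\log(1/\eta)/c_{\max}$. By convexity, $\exp(\theta c)-1\le c/(\eta c_{\max})$ for $c\le c_{\max}$. Conditionally on the earlier rounds, we obtain
$$\mathbb E\exp(\theta H(\mathcal Z_k))\le\exp(2H/c_{\max}).$$
By Markov's inequality and a union bound, with probability at least $0.99$, every round satisfies
$$H(\mathcal Z_k)\log(1/\eta)\le2H+c_{\max}\log(200k^2).\tag{19}$$

Assume (19), and consider the start of round $k$. If $j=1$, then $H(\mathcal S)\log(1/\eta)\lesssim H\ell$.

If $j>1$, consider the round of the last retest. Every suboptimal arm of $\mathcal S$ was either unlucky in that round or was the nominee of its pilot. Increasing $j$ by one at most doubles $\log(1/\eta)$, and $j\le k$. Therefore
$$H(\mathcal S)\log\frac1\eta\le4H+2c_{\max}\log(200k^2)+c_{\max}\log\frac{k^2}{\alpha\delta}.$$
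Since $c_{\max}\ell\le\Gamma$, in both cases the right side of (17) is $O\big(\Gamma+c_{\max}(P+\log(2k))\big)$.

**The cost of a run.** Let $R$ be the right side of (6). We have $k=\log_2(V/c_{\max})+\log_2(c_{\max}/\lambda_1)$. Hence, for $V\ge c_{\max}$,
$$\log(2k)\lesssim\log(2V/c_{\max})+\log\log(4c_{\max}/\lambda_1).$$
The ratio $c_{\max}\log(2V/c_{\max})/V$ tends to zero as $V/c_{\max}\to\infty$. Consequently, for a large universal constant $A'$, the bounds (19) for earlier rounds imply (17) in the first round with $V\ge A'R$.

By Lemma B.4, if that round starts with $\star\in\mathcal S$ and (17), both of its attempts close with probability at least $0.98$. The run therefore stops by that round with probability at least $1-7\alpha-0.01-0.02>0.9$.

Every round costs $O(V)$. For the attempts, this is Lemma B.3. For the retests, a test selected at stage $i$ has $c_e\log(1/\eta)\le T_i$, and these $T_i$ sum to at most $W$. Thus, with probability at least $0.9$, the run stops at cost $O(R)$.

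**Interleaving.** The risks of the runs sum to at most $\delta$, so MF-PIPE is $\delta$-correct. Independently for each $l$, run $l$ stops at its own cost $O((l+1)R)$ with probability at least $0.9$. When this happens, the total spending is $O(2^l(l+1)R)$. Considering the first such run gives
$$\mathbb E_\mu[c_\tau]\lesssim\sum_{l\ge1}10^{-(l-1)}2^l(l+1)R\lesssim R.\qquad∎$$

### B.4 Proof of the upper bound in Theorem 3.2

Take an assignment that attains $\Psi(\Delta,\delta)$. After relabeling, it is a certificate for every $\mu\in\mathcal M(\Delta)$. A strategy designed for $\Delta$ knows $e_\star$ and the counts $N_e$, so it can compute the numbers $\vartheta_e$ of Lemma B.4.

Modify the attempt in three ways.

- Use $B_i=1$ and $\kappa_i=T_i$.
- Replace Plan by the set $\{e:\vartheta_e\le T_i,\ c_eL\le T_i\}$.
- Use $E=\{e_\star\}$ in the last probe.

Take $\mathcal S=[K]$ and $\eta'=\eta$. Let $V$ be the smallest budget of the form $2^I\lambda_1$ with $V\ge A\,\Gamma(\mathbf e,\eta)$.

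Lemma B.3 still holds, since the last probe costs $O(c_\star\log(1/\eta))=O(V)$. The proof of Lemma B.4 also applies. Class (a) contributes nothing, and class (d) follows directly from Lemma B.1. The last term of (17) served only to make the certificate's tests available, and they are now available by construction.

The modified attempt therefore closes with probability at least $0.99$ on $\mathcal M(\Delta)$. On any instance, it closes with a wrong nominee with probability at most $2\eta$.

Repeat it with $\eta=\alpha\delta/k^2$ for $k=1,2,\dots$, and return the nominee of the first attempt that closes. This strategy is $\delta$-correct. On $\mathcal M(\Delta)$, its expected cost is at most a constant times
$$\sum_{k\ge1}100^{-(k-1)}\,\Gamma(\mathbf e,\alpha\delta/k^2)\lesssim\Psi(\Delta,\delta).\qquad∎$$
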